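# Diffusion Communities and an Approximation Scheme for Top-K Influential Nodes in Symmetric Minor-Free and Contact Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Community-based algorithms for influence maximization rest on the belief that a network falls into groups that barely influence one another. The guarantee that Wang, Cong, Song and Xie derive from this idea is at most the greedy ratio $1-1/e$. We show that in two broad families of networks the idea leads to ratio $1-\epsilon$. The first family consists of the networks that exclude a fixed minor, with arbitrary edge probabilities. The second consists of contact networks: intersection graphs of connected open regions in the plane, with edge probabilities bounded below by a positive constant.

For the Independent Cascade model with symmetric probabilities, we give a randomized polynomial-time approximation scheme on both families. It holds for every budget and assumes nothing about the size or depth of cascades. For asymmetric probabilities we prove a weaker guarantee: $1-\epsilon$ times the optimum of the same network with all probabilities scaled by $1-\epsilon$. The exponents of the running times depend on $\epsilon$ and on the family, and they are very large.

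**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; G.3 [Probability and Statistics]

**General Terms:** Algorithms, Theory

**Keywords:** Influence Maximization, Communities, Excluded Minors, Percolation

## 1. INTRODUCTION

A product or a message spreads through a social network as people pass it to their contacts. *Influence maximization* asks which $K$ people should receive it first so that it reaches as many as possible. Kempe et al. [15] show that greedy selection achieves ratio $1-1/e-\epsilon$ in the Independent Cascade model. On general directed networks the constant $1-1/e$ is optimal unless P = NP [10, 15].

Wang et al. [28] propose to exploit communities. They group the nodes of a mobile network according to diffusion and distribute the seeds among the groups. Their ratio, $1-e^{-1/(1+\Delta d\,\theta)}$, decreases as more influence leaks between groups. They name location-based networks as a direction for further study. Two questions follow. Does geometry force small communities with little leakage to exist? If so, can communities improve the approximation ratio?

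A separator theorem for the underlying graph does not answer these questions. The seeds may be very sparse, and one cascade may cross the whole network. Each outcome of the diffusion on a planar network is planar, but an average of planar graphs can be an expander. Moreover, most of the influence may come from rare, very large cascades in which any two seeds can take part.

We overcome these obstacles on minor-free networks and on contact networks (Definition 2). Our contributions are threefold.

1. **Communities exist.** With symmetric probabilities, every set of seeds splits into groups of constant size with little leakage. Leakage is measured outside the cascades of a sparse random sample of the seeds (Theorem 1).
2. **An approximation scheme.** With symmetric probabilities, a short greedy phase followed by exchanges of constant size achieves ratio $1-\epsilon$ (Theorem 2). As far as we know, such schemes were previously available only on trees.
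3. **Directed networks.** With asymmetric probabilities, a variant achieves $1-\epsilon$ times the optimum at a diffusion speed reduced by the factor $1-\epsilon$ (Theorem 3).

The communities appear in the analysis, and the algorithm never has to compute them.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 treats symmetric networks, Section 5 treats directed networks, and Section 6 concludes.

## 2. RELATED WORK

On undirected networks, Khanna and Lucier [16] show that greedy beats $1-1/e$ by a constant, and the problem is APX-hard [16, 26]. Bharathi et al. [5] give an approximation scheme on bidirected trees, and Liu and Tao [21] treat arborescences. Recent algorithms attain the greedy guarantee in almost linear time [27], or run greedy exactly on bounded treewidth [24]. Communities have also been used in a dynamic programming heuristic [2] and for learning seeds from samples [3]. None of these works gives an approximation scheme on planar networks.

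Analyzing local search by separators is due to Chan and Har-Peled [6] and Mustafa and Ray [23]. Chaplick et al. [7] extend the method to maximum coverage, including the grouping of parts into exchanges that preserve the budget. We follow that outline. It requires a sparse exchange graph, which cascades need not provide.

We borrow several other ideas. Kolman and Matoušek [17] combine flows with the Hanani–Tutte theorem. Opening one recoverable edge, as in Lemma 3, follows the gluing method of [9]. Gladkov [12] uses stopped explorations to compare three-point and two-point connection probabilities, and Lemma 7 is in that spirit. Kozma and Nitzan [18] use the inequality of [4] to bound sums of conditional connection probabilities. Lemma 6 is a second-moment bound of a related kind, and we believe it is new. Section 5 uses sprinkling and a pivotal-edge decomposition in the manner of Aizenman and Barsky [1].

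## 3. PRELIMINARIES AND PROBLEM STATEMENT

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $G$, $N$, $K$ | network, number of nodes, budget |
| $R(S)$, $\mathrm{OPT}$ | influence degree of $S$, its maximum over $K$-sets |
| $v$, $C$ | a uniformly random node, the set of nodes that reach it |
| $H$, $L$ | seeds from the greedy phase and from the exchange phase |
| $O$, $T$ | a competitor of $L$, the union $L\cup O$ |
| $\mathsf K_h$, $\mathsf K_{3,t}$ | complete and complete bipartite graphs |

**Independent Cascade model.** Each arc $e$ is *live* independently with probability $p_e$. A seed set activates the nodes that it reaches along live paths [15].

A network is *symmetric* if $p_{xy}=p_{yx}$ for all $x,y$. A cascade tries each edge in at most one direction, so we may then use one coin per undirected edge. The components of the live graph are called *clusters*. We write $C_z$ for the cluster of $z$, and $\leftrightarrow$ for connection by a live path.

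**DEFINITION 1 (Influence Degree).** The influence degree of $S$ is the expected fraction of nodes that it activates, $R(S)=\Pr(S\cap C\ne\emptyset)$.

**DEFINITION 2 (Network Classes).** A network is *$h$-minor-free* if its underlying undirected graph has no $\mathsf K_h$ minor. Its probabilities are arbitrary.

A network is a *$q$-contact network* if each node has a connected open region in the plane, two nodes are joined in both directions exactly when their regions meet, and every arc has probability at least $q>0$.

A *class* means one of these two families with $h$ or $q$ fixed.

Contact networks include unit disk graphs and may contain arbitrarily large cliques. The algorithm is not given the regions.

**Problem Statement.** Given a network in a fixed class and a budget $K\le N$, find at most $K$ nodes with influence degree at least $(1-\epsilon)\mathrm{OPT}$.

Note that $\mathrm{OPT}\ge K/N$. We use three correlation inequalities for independent edges.

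* **Harris** [13]. Two increasing functions, or two decreasing functions, are nonnegatively correlated.
* **BK** [13]. The probability that two increasing events have disjoint sets of live edges as witnesses is at most the product of their probabilities.
* **BHK** [4, Theorem 1.3]. Given that a vertex is not connected to a fixed set, two decreasing functions of its cluster are nonnegatively correlated.

## 4. MINING TOP-K INFLUENTIAL NODES

We give the algorithm, then construct the communities, and then analyze the precision.

### 4.1 The Greedy-and-Exchange Algorithm

Fix $\epsilon\le1/10$ and let $K'=K-\lceil\epsilon K\rceil$. Once $H$ is chosen, let $\mathcal N$ be the event that $H$ does not reach $v$, and put
$$g(S)=\Pr(S\cap C\neq\emptyset,\ \mathcal N).\tag{1}$$
Thus $g(S)=R(H\cup S)-R(H)$.

**Algorithm 1** Greedy-and-Exchange

```
Input: network G, budget K, accuracy ε, exchange size b
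1: if K < 1/ε then return the best K-set, found by enumeration
2: H ← the first ⌈εK⌉ nodes chosen by greedy for R
3: L ← any set of K' nodes
4: while some K'-set L' has |L' \ L| ≤ b and g(L') > g(L) do
5:     L ← L'
6: return H ∪ L
```

*Complexity Analysis:* Let $\zeta=\epsilon/(4N)$. The algorithm replaces $R$ and $g$ by their empirical versions on one set of $m=\lceil2N/\zeta^2\rceil$ samples of $v$ and the live arcs. By Hoeffding's inequality and a union bound over all $H$ and $S$, every estimate is within $\zeta$ with probability at least $1-2^{-N}$. We assume this from now on. Each exchange raises the estimate of $g$ by at least $1/m$, so the running time is $N^{O(b)}$ for fixed $\epsilon$.

Line 1 loses at most $2\zeta\le\epsilon K/N$. We may therefore assume $K\ge1/\epsilon$, so that $K'\ge(1-2\epsilon)K$. Set
$$u=\frac{2\,\mathrm{OPT}}{\epsilon K},\qquad \Lambda=2Ku,\qquad\delta=\frac{\epsilon^2}{32}.$$
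Then $8\delta\Lambda=\epsilon\,\mathrm{OPT}$ and $2\,\mathrm{OPT}\le\Lambda$.

**DEFINITION 3 (Defect).** Let $|O|=|L|$ and $T=L\cup O$. A set $U\subseteq T$ is *balanced* if $|U\cap L|=|U\cap O|$. Put $L^U=(L\setminus U)\cup(O\cap U)$, and write $[S]$ for the indicator that $S$ meets $C$. For a partition $\mathcal P$ of $T$, let
$$D=[O]-[L]-\sum_{U\in\mathcal P}\big([L^U]-[L]\big).$$
The *defect* of $\mathcal P$ is $\mathbb E[D;\mathcal N]$.

We have
$$D\le1,\qquad D=0\ \text{ whenever } C\cap T \text{ lies within one part}.\tag{2}$$
Indeed, $D\le0$ if $C$ misses $L$. If $C$ meets $L$, then at most one part has $[L^U]=0$.

**LEMMA 1.** *(a) Every node $z$ satisfies $R(H\cup\{z\})-R(H)\le u$.*

*(b) Suppose that for every $K'$-set $O$, the set $L\cup O$ has a partition into balanced parts of size at most $b$ with defect at most $8\delta\Lambda$. Then $g(L)\ge(1-2\epsilon)g(S)-2\epsilon\,\mathrm{OPT}$ for every $K$-set $S$.*

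**PROOF.** (a) Empirical greedy gains do not increase, so the next one would be at most $(\mathrm{OPT}+\zeta)/(\epsilon K)$. The true gain exceeds this by at most $2\zeta$, and $\zeta\le\epsilon\,\mathrm{OPT}/(4K)$.

(b) By submodularity, $S$ has a $K'$-subset $O$ with $g(O)\ge(1-2\epsilon)g(S)$. There are at most $2K$ parts $U$, and each satisfies $g(L^U)\le g(L)+2\zeta$. Hence $g(O)-g(L)\le 8\delta\Lambda+4K\zeta\le2\epsilon\,\mathrm{OPT}$. □

### 4.2 Diffusion Communities

For the rest of Section 4 the network is symmetric. Fix node sets $H$ and $T$ and a number $\rho\in(0,1]$. Let $X$ contain each node of $T$ independently with probability $1-e^{-\rho}$. Let $F$ be the union of the clusters that meet $H\cup X$. Clusters and paths disjoint from $F$ are called *free*.

Given $X$ and $F$, the edges of $G-F$ are independent with their original probabilities. We write $\Pr_F$ for their law. Under $\Pr_F$, a node of $F$ is connected to nothing.

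Given the live edges, a cluster with $x$ nodes of $T$ is free with probability at most $e^{-\rho x}$. So for every node $z$ and every $j\ge1$,
$$\mathbb E\big[|C_z\cap T|^j;\ z\notin F\big]\le\max_{x\ge0}x^je^{-\rho x}=\big(j/(e\rho)\big)^j.\tag{3}$$

**DEFINITION 4 (Leakage).** Let $\tau(s,s')$ be the probability that $s$ and $s'$ lie in the same free cluster, and let $\tau(A,A')=\sum_{s\in A,\,s'\in A'}\tau(s,s')$. The *leakage* of a partition is the sum of $\tau$ over the unordered pairs that it separates.

Free connections are not monotone events, but they are still positively correlated.

**LEMMA 2.** *Take two families of paths. Let $E$ and $E'$ be the events that the respective family contains a live free path. Then $\Pr(E\cap E')\ge\Pr(E)\Pr(E')$.*

**PROOF.** Harris in $G-F$ gives $\Pr(E\cap E'\mid F)\ge\Pr_F(E)\Pr_F(E')$. Both factors decrease with $F$, and $F$ increases with $X$ and with the live edges. Apply Harris again. □

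#### 4.2.1 Community Partition

Call a $k$-set $B\subseteq T$ *expanding* if $\tau(A,B\setminus A)\ge k^{-1/4}|A|$ for every $A\subseteq B$ with $|A|\le k/2$. We show that expanding sets have bounded size. In this subsection, implied constants depend only on $\rho$ and the class.

We need the structure theorem of Robertson and Seymour [25]. A graph is *$\kappa$-almost-embeddable* if deleting at most $\kappa$ *apices* leaves a graph $Q_0\cup Q_1\cup\dots\cup Q_j$, with $j\le\kappa$, such that:

* $Q_0$ is embedded in a surface of Euler genus at most $\kappa$, and $Q_1,\dots,Q_j$ are pairwise disjoint.
* There are disjoint closed discs, one for each $i\ge1$. The $i$th disc meets $Q_0$ exactly in the vertices $x_1,\dots,x_m$ of $Q_0\cap Q_i$, which lie on its boundary in this order.
* This $Q_i$ has a path decomposition $Y_1,\dots,Y_m$ of width at most $\kappa$ with $x_l\in Y_l$.

The theorem gives $\kappa=\kappa(h)$ such that every $\mathsf K_h$-minor-free graph has a tree decomposition whose torsos are $\kappa$-almost-embeddable. A $\kappa$-almost-embeddable graph excludes a clique minor whose order depends only on $\kappa$ [14]. Hence all its minors have minimum degree at most some $d=d(\kappa)$ [22].

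**LEMMA 3.** *Let $B$ be an expanding $k$-set, with $k$ sufficiently large. There are a closed surface $\Sigma$ of Euler genus $O(1)$, distinct points $z_s\in\Sigma$ for $s\in B$, and a curve $\gamma_P$ for every path $P$ of $G$ between two nodes of $B$, with the following properties.*

*(a) The curve $\gamma_P$ joins the points of the ends of $P$ and avoids all other points $z_s$.*

*(b) For disjoint pairs $e,e'\subseteq B$, let $\chi(e,e')$ be the probability that some live free path joining $e$ and some live free path joining $e'$ have curves that meet. Then $\sum_{e,e'}\chi(e,e')=O(k^{5/4}\log^5k)$.*

**PROOF.** Every curve will be drawn inside a connected open set, so it can be chosen to satisfy (a).

*Contact networks.* Let $\Sigma$ be the sphere. Put $z_s$ in the region of $s$, and draw $\gamma_P$ within the regions of the nodes of $P$. If two curves meet, their paths share a node or are joined by an edge.

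Suppose the two paths lie in different free clusters. Make one edge between the paths live. Then all four ends lie in one free cluster. The new edge is the only one whose removal separates the set $e$ from the set $e'$: after removing any other edge, each end of the new edge is still connected to an end of its own path. The modification is therefore injective, and the probability of the old outcome is at most $(1-q)/q$ times that of the new one. Hence
$$\chi(e,e')\le q^{-1}\Pr(e\cup e'\text{ lies in one free cluster}).$$
By (3), the sum is $O(k)$.

*Minor-free networks: the surface.* An expanding set lies in one component, so assume that $G$ is connected. Choose a bag $W$ of the tree decomposition such that every component of $G-W$ has at most $k/2$ nodes of $B$. Form $\Gamma$ from the torso of $W$ by completing each $Y_l$ to a clique and joining each apex to all vertices. Then $\Gamma$ is $\kappa$-almost-embeddable. The neighborhood of each component of $G-W$ is a nonempty clique of $\Gamma$.

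Give each apex the whole surface as its region. Give each vertex of $Q_0$ its point and the closed halves of its incident edges. Give a vertex that lies exactly in $Y_l,\dots,Y_{l'}$ also the boundary arc from $x_l$ to $x_{l'}$. After a slight thickening, these regions are open and connected, and their intersection graph is $\Gamma$.

*Anchors.* Order $W$ so that each vertex has at most $d$ earlier neighbors in $\Gamma$. The *anchor* of $s\in B$ is $s$ itself if $s\in W$. Otherwise it is the last vertex in the neighborhood of the component of $G-W$ that contains $s$.

All components anchored at $y$ have their neighborhoods within $y$ and its earlier neighbors. Let $A$ consist of the nodes of $B$ in any union of such components. Applying (3) at these at most $d+1$ vertices gives $\tau(A,B\setminus A)=O(1)$. By expansion, $|A|\le k/2$ therefore implies $|A|=O(k^{1/4})$. This applies to each single component. Adding components one at a time shows that it applies to their whole union. So every vertex anchors at most $r=O(k^{1/4})$ nodes.

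The *shadow* of a connected set $A$ that meets $B$ consists of $A\cap W$ and the anchors of the nodes of $A\cap B$. It is connected in $\Gamma$, because the neighborhoods of the components of $G-W$ are cliques. Put $z_s$ in the region of the anchor of $s$, and draw $\gamma_P$ within the regions of the shadow of $P$. If two curves meet, the shadows intersect or are adjacent.

*Counting.* Let $n_0=\lceil5\ln k/\rho\rceil$. The probability that some free cluster has more than $n_0$ nodes of $B$ is at most $k^{-4}$, so such outcomes contribute at most 1 to the sum. Fix any other outcome, and consider the at most $k$ free clusters that meet $B$.

Say that one cluster *points to* another if one of its anchors lies in the other's shadow. A vertex lies in at most $r+1$ shadows, so a cluster points to at most $\Delta=n_0(r+1)$ others. If two shadows intersect, one of the clusters points to the other. There are thus at most $\Delta k$ intersecting pairs.

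Now sample each cluster with probability $1/(4\Delta)$, and retain a sampled cluster if it points to no sampled cluster. The retained shadows are disjoint, so they form a minor of $\Gamma$. Its expected number of edges is at most $dk/(4\Delta)$. Two clusters with disjoint shadows are both retained with probability at least $1/(32\Delta^2)$. Hence at most $8d\Delta k$ pairs have disjoint adjacent shadows.

Each cluster, and each pair of clusters, accounts for at most $n_0^4$ pairs $(e,e')$. The total is $O(\Delta kn_0^4)=O(k^{5/4}\log^5k)$. □

**LEMMA 4.** *There is $b_0$, depending only on $\rho$ and the class, such that no expanding set has more than $b_0$ nodes.*

**PROOF.** Let $B$ be an expanding $k$-set with $k$ large. Apply Lemma 3, and let $\kappa$ bound the Euler genus of $\Sigma$. For curves that avoid each other's ends, let $\iota$ be their intersection number modulo 2. It is additive and vanishes on disjoint curves. On closed curves it depends only on their classes in $H_1(\Sigma;\mathbb Z_2)$, a group of order at most $2^\kappa$.

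For each pair $e\subseteq B$ with $\tau(e)>0$, independently sample an outcome conditioned on $e$ lying in a free cluster. Let $\gamma_e$ be the curve of a live path joining $e$ in that outcome. We claim that for disjoint $e,e'$,
$$\tau(e)\,\tau(e')\,\Pr\big(\iota(\gamma_e,\gamma_{e'})=1\big)\le4^{\kappa+1}\chi(e,e').\tag{4}$$

Fix one curve $\alpha$ for $e$ and one curve $\alpha'$ for $e'$. The *type* of a curve $\gamma$ for $e$ consists of the homology class of $\gamma+\alpha$ and the bit $\iota(\gamma,\alpha')$. Define types for $e'$ symmetrically. The two types determine $\iota(\gamma,\gamma')$, since
$$\iota(\gamma,\gamma')=\iota(\gamma+\alpha,\gamma'+\alpha')+\iota(\gamma,\alpha')+\iota(\alpha,\gamma')+\iota(\alpha,\alpha').$$
Let $E_i$ be the event that some live free path joining $e$ has a curve of type $i$, and define $E'_j$ likewise. Then $\tau(e)\Pr(\gamma_e\text{ has type }i)\le\Pr(E_i)$. If types $i$ and $j$ give $\iota=1$, all curves of these two types meet. Lemma 2 then gives $\Pr(E_i)\Pr(E'_j)\le\chi(e,e')$. Summing over such $i,j$ proves (4).

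By the theorem of Leighton and Rao [20], one can simultaneously route $\Omega(\phi/\log k)$ units between all pairs of $k$ vertices, where $\phi$ is the minimum over cuts of capacity divided by the product of the two side sizes. With capacities $\tau$ on $B$ we have $\phi\ge k^{-5/4}$. So two independent uniform nodes of $B$ can be joined by a random route that uses each pair $e$ with probability at most $\beta\tau(e)$, where $\beta=O(k^{-3/4}\log k)$.

Map the vertices of $\mathsf K_{3,2\kappa+3}$ to independent uniform nodes of $B$, and its edges to such routes. Nonadjacent edges receive independent routes. Declare failure if two vertices get the same node, or if the routes of two nonadjacent edges contain pairs $e,e'$ that share a node or have $\iota(\gamma_e,\gamma_{e'})=1$. By (3), (4) and Lemma 3, the probability of failure is
$$O\big(1/k+\beta^2k+\beta^2k^{5/4}\log^5k\big)=O(k^{-1/4}\log^7k)<1.$$

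In the absence of failure, concatenate the curves along each route, perturb them into general position, and smooth their self-crossings. This draws $\mathsf K_{3,2\kappa+3}$ on $\Sigma$ so that any two nonadjacent edges cross an even number of times. Fulek and Kynčl [11, Theorem 7] prove that such a drawing of $\mathsf K_{3,t}$ needs Euler genus at least $\lceil(t-2)/2\rceil$. Here that is $\kappa+1$, a contradiction. □

**THEOREM 1.** *Let $G$ be a symmetric $h$-minor-free or $q$-contact network, and let $b\ge b_0$. Every $B\subseteq T$ has a partition into parts of size at most $b$ with leakage at most $7b^{-1/4}|B|$.*

**PROOF.** A part with $k>b$ nodes is not expanding. Split off a set $A$ that violates expansion, and charge $k^{-1/4}$ to each node of $A$. The charges cover the new leakage. The part containing a node at least halves each time the node is charged. So its total charge is at most $b^{-1/4}/(1-2^{-1/4})\le7b^{-1/4}$. □

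#### 4.2.2 Community Combination

An exchange must preserve the budget, so we combine communities into balanced ones. Combining parts never increases leakage.

**LEMMA 5.** *A partition of a balanced set into parts of size at most $b$ can be coarsened into balanced parts of size at most $3b^2$.*

**PROOF.** The numbers $|U\cap O|-|U\cap L|$ lie in $[-b,b]$ and sum to zero. Order them so that all partial sums lie in $[-b,b]$. Either there are at most $2b+1$ numbers, or two of the first $2b+2$ partial sums agree. In both cases some nonempty group of at most $2b+1$ parts is balanced. Merge it, set it aside, and repeat. □

### 4.3 Precision Analysis

Leakage counts connections without regard to the influence they carry. A rare but very large cluster has little leakage and may still join many communities. The next two lemmas deal with this. Both hold in every symmetric network.

The first shows that the influence of the seeds outside $F$ cannot come mainly from rare values of $F$.

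**LEMMA 6.** *For every node $w$,*
$$\rho\sum_{s\in T}\Big(\mathbb E\big[{\Pr}_F(s\leftrightarrow w)^2\big]\Big)^{1/2}\le\Pr(w\in F).$$

**PROOF.** For a node set $A$ with $n=\Pr(F\cap A=\emptyset)>0$, put
$$\beta_s=\mathbb E\big[{\Pr}_F(s\leftrightarrow A)^2\ \big|\ F\cap A=\emptyset\big]^{1/2}.$$
We prove by induction on the number of edges that
$$\rho\sum_{s\in T}\beta_s\le\ln(1/n).\tag{5}$$
The function $f(x)=\sqrt x\ln(1/x)$ is concave on $(0,1]$, with $f(1)=0$ and $f'(1)=-1$. Hence $f(n)\le1-n$, and multiplying (5) for $A=\{w\}$ by $\sqrt n$ gives the lemma. If $n=0$ the lemma is trivial.

If no edge leaves $A$, then $\beta_s$ is the indicator of $s\in A$, and $n=e^{-\rho|A\cap T|}$. So (5) holds with equality.

Otherwise, take an edge of probability $p$ from $A$ to a node $z\notin A$. Delete it to obtain $G'$, and let $F'$ be the corresponding set in $G'$. Let $n_0,\beta_s^0$ be the quantities for $(G',A)$, and let $n_1,\beta_s^1$ be those for $(G',A\cup\{z\})$. Put
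$$x=n_1/n_0,\qquad y=1-p+px.$$
The set $F$ misses $A$ exactly when $F'$ misses $A$ and either $z\notin F'$ or the deleted edge is not live. In that case $F=F'$. Hence $n=n_0y$.

Fix $s$. Let $Q_0$ and $Q_1$ be the probabilities that $s$ is connected in $G'-F'$ to $A$ and to $A\cup\{z\}$, respectively. With all expectations conditioned on $F'\cap A=\emptyset$,
$$y\beta_s^2=(1-p)\,\mathbb E[Q_0^2;\,z\in F']+\mathbb E\big[((1-p)Q_0+pQ_1)^2;\,z\notin F'\big].$$
If $x=0$, then $\beta_s=\beta^0_s$ and $n\le n_0$, so (5) follows by induction.

Let $x>0$, and write
$$a=\beta_s^0,\qquad \Delta=\beta_s^1-a,\qquad c=\mathbb E[Q_0^2\mid z\notin F']^{1/2}.$$
Clearly $xc^2\le a^2$ and $c\le\beta_s^1$. We may regard $F'$ as the cluster of an extra vertex that is joined surely to $H$, and with probability $1-e^{-\rho}$ to each node of $T$. Both $Q_0^2$ and the indicator of $z\notin F'$ decrease with this cluster. So BHK gives $c\ge a$, and therefore $\Delta\ge0$. By Minkowski's inequality,
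$$\begin{aligned}
y\beta_s^2&\le(1-p)(a^2-xc^2)+x\big((1-p)c+p(a+\Delta)\big)^2\\
&=(1-p)a^2+px(a+\Delta)^2-p(1-p)x\,(\Delta-(c-a))^2\\
&\le ya^2+p^2x\Delta^2+2p\Delta\,x\big(pa+(1-p)c\big).
\end{aligned}$$
By concavity of the square root,
$$x\big(pa+(1-p)c\big)\le a\sqrt x\,\big(p\sqrt x+1-p\big)\le a\sqrt{xy}.$$
Thus $y\beta_s^2\le(a\sqrt y+p\Delta\sqrt x)^2$. In other words,
$$\beta_s\le(1-\mu)\beta_s^0+\mu\beta_s^1,\qquad\mu=p\sqrt{x/y}\in[0,1].$$
The coefficient $\mu$ does not depend on $s$. Induction now gives
$$\rho\sum_s\beta_s\le\ln(1/n_0)+\mu\ln(1/x).$$
Concavity of $f$ gives $pf(x)\le f(y)$, which says that $\mu\ln(1/x)\le\ln(1/y)$. This proves (5). □

The second lemma says that groups which are rarely connected to each other interact in an almost concave way.

**LEMMA 7.** *Let $U_1,\dots,U_m$ be node sets, and put*
$$\sigma_i=\Pr(U_i\leftrightarrow v),\quad\pi_{ij}=\Pr(U_i\leftrightarrow v,\ U_j\leftrightarrow v),\quad\tau_{ij}=\Pr(U_i\leftrightarrow U_j).$$
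*For $\theta\in(0,1)$ and real numbers $|c_i|\le1$,*
$$-\sum_{i\ne j}c_ic_j\pi_{ij}\le\theta\sum_i\sigma_i+\sum_{i\ne j}\min\Big\{\pi_{ij},\ \frac{(\sigma_i+\sigma_j)\tau_{ij}}{\theta}\Big\}.$$

**PROOF.** It suffices to treat a fixed $v$, since $\tau_{ij}$ does not depend on $v$ and the minimum is concave.

Explore the cluster of $v$ by deciding, one at a time, the edges that leave the explored set $A$. Decide an edge $e$ by running a Brownian motion from $p_e$ until it hits 0 or 1; the edge is live if it hits 1. At any stopping time the undecided edges are independent, and the edges of $G-A$ have their original probabilities.

The conditional probability $h_i(t)$ of $U_i\leftrightarrow v$ is a continuous martingale that ends at 0 or 1. Let $t_i$ be the first time at which $h_i\ge\theta$. Then $\Pr(t_i<\infty)\le\sigma_i/\theta$.

If $\sigma_i>\theta$, put $Z_i=0$. Otherwise put $Z_i=\theta\,\mathbf 1\{t_i<\infty\}$, which is the final value of $h_i$ stopped at $t_i$. In both cases $\mathbb EZ_i^2\le\theta\sigma_i$. We claim that for $i\ne j$,
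$$0\le\pi_{ij}-\mathbb EZ_iZ_j\le(\sigma_i+\sigma_j)\tau_{ij}/\theta.\tag{6}$$

If $\sigma_i$ or $\sigma_j$ exceeds $\theta$, this follows from $\pi_{ij}\le\tau_{ij}$. Otherwise let $t=\min(t_i,t_j)$. If $t=\infty$, neither connection occurs and $Z_iZ_j=0$. If $t<\infty$, one of $Z_i,Z_j$ is known at time $t$, so $Z_iZ_j$ has conditional mean $h_i(t)h_j(t)$. The middle term of (6) is therefore the expectation, on $\{t<\infty\}$, of the conditional covariance of the two connection events.

This covariance is nonnegative by Harris. If both sets connect to $A$ but not disjointly, their paths to $A$ share a node outside $A$, so $U_i\leftrightarrow U_j$ in $G-A$. By BK the covariance is thus at most $\tau_{ij}$. This proves (6).

The middle term of (6) is also at most $\pi_{ij}$. The lemma follows on expanding $\mathbb E(\sum_ic_iZ_i)^2\ge0$. □

**LEMMA 8.** *There is $b$, depending only on $\epsilon$ and the class, with the following property. If $H$ satisfies Lemma 1(a) and $|L|=|O|=K'$, then $T=L\cup O$ has a partition into balanced parts of size at most $b$ with defect at most $8\delta\Lambda$.*

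**PROOF.** Take $\rho=\delta$, $\theta=\delta^5$, $M=\delta^{-26}$ and $J=\lceil\delta^{-6}\rceil$. Write $\nu=|C\cap T|$. Lemma 1(a), together with the maximum computed in (3), gives
$$\mathbb E[\nu;\mathcal N]\le\Lambda,\qquad\mathbb E[\nu^2;v\notin F]\le\Lambda/\delta,\qquad\mathbb E[\nu^3;v\notin F]\le\Lambda/\delta^2.\tag{7}$$

*Step 1: choosing the partition.* By Theorem 1 and Lemma 5, for each $\xi>0$ there is $b(\xi)$ such that every balanced $B\subseteq T$ splits into balanced parts of size at most $b(\xi)$ with leakage at most $\xi|B|$. Define
$$\xi_1=1,\qquad b_l=b(\xi_l),\qquad\xi_{l+1}=\min\{\xi_l/2,\ \delta^{36}/(8b_l)\}.$$
Split $T$ using $\xi_{J+1}$, split each resulting part using $\xi_J$, and continue down to $\xi_1$. This gives partitions $\mathcal P_1,\dots,\mathcal P_{J+1}$, each refining the next. The partition $\mathcal P_l$ has balanced parts of size at most $b_l$ and leakage at most $2\xi_l|T|$.

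By (7) and the pigeonhole principle, some $l\le J$ satisfies
$$\sum\Pr(s,s'\in C,\ v\notin F)\le\delta^5\Lambda,\tag{8}$$
where the sum is over the ordered pairs separated by $\mathcal P_l$ but not by $\mathcal P_{l+1}$. We use $\mathcal P_l=\{U_1,U_2,\dots\}$ and take $b=\max(b_1,\dots,b_J)$.

*Step 2: interpolation.* By (2) and (7), the defect is at most $\mathbb E[D;v\notin F]+\delta\Lambda$.

Independently for each part, choose $O\cap U_i$ with probability $t$ and $L\cap U_i$ otherwise. Let $S_t$ be the union of the choices, and let $\varphi(t)=\Pr(S_t\cap C\ne\emptyset,\ v\notin F)$. Then
$$\mathbb E[D;v\notin F]=\varphi(1)-\varphi(0)-\varphi'(0)=\int_0^1(1-t)\varphi''(t)\,dt.$$
With $o_i=[O\cap U_i]$ and $\ell_i=[L\cap U_i]$,
$$\varphi''(t)=-\sum_{i\ne j}\mathbb E\Big[(o_i-\ell_i)(o_j-\ell_j)\prod_{k\ne i,j}\big(1-to_k-(1-t)\ell_k\big);\ v\notin F\Big].$$
So $|\varphi''|\le\Lambda/\delta$ by (7), and the values $t\notin[\delta^2,1-\delta^2]$ contribute at most $2\delta\Lambda$. It remains to prove $\varphi''(t)\le5\delta\Lambda$ for the other values of $t$.

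Let $\bar U_i$ be the option not chosen in $U_i$. Put $c_i=1/(1-t)$ if this is the option from $O$, and $c_i=-1/t$ otherwise. Then $|c_i|\le\delta^{-2}$. Given $C$, the product of $c_i$ with the indicator that $C$ meets $\bar U_i$ and misses the chosen option has mean
$$o_i(1-\ell_i)-\ell_i(1-o_i)=o_i-\ell_i.$$
Let $F^*\supseteq F$ be the union of the clusters that meet $H\cup X\cup S_t$. It follows that
$$\varphi''(t)=-\,\mathbb E\sum_{i\ne j}c_ic_j\,\mathbf 1\{v\notin F^*,\ \bar U_i\leftrightarrow v,\ \bar U_j\leftrightarrow v\}.\tag{9}$$

*Step 3: removing exceptional seeds.* Put $\sigma_F(s)=\Pr_F(s\leftrightarrow v)$, which includes the average over $v$. Its mean is at most $u$. Call $s\in T$ *exceptional* if $\sigma_F(s)>Mu$. This has probability at most $1/M$. Lemma 6 and Minkowski's inequality give
$$\sum_{s\in T}\big(\mathbb E\,\sigma_F(s)^2\big)^{1/2}\le R(H\cup T)/\delta\le\Lambda/\delta.$$
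Let $\nu'\le\nu$ count the exceptional nodes in $C$. By Cauchy–Schwarz,
$$\mathbb E[\nu';v\notin F]=\sum_{s\in T}\mathbb E[\sigma_F(s);\sigma_F(s)>Mu]\le\frac{\Lambda}{\delta\sqrt M}=\delta^{12}\Lambda.$$
A second application, together with (7), gives
$$\mathbb E[\nu'\nu;v\notin F]\le(\delta^{12}\Lambda\cdot\Lambda/\delta^2)^{1/2}=\delta^5\Lambda.$$
So deleting the exceptional nodes from the sets $\bar U_i$ changes (9) by at most $2\delta^{-4}\cdot\delta^5\Lambda=2\delta\Lambda$.

*Step 4: near-concavity.* Condition on the choices and on $X$, $F$ and $F^*$. The edges of $G-F^*$ keep their original law. Apply Lemma 7 in this network to the remaining nodes of the sets $\bar U_i$, with coefficients $\delta^2c_i$. A root in $F^*$ contributes zero, and every connection probability is at most its value in $G-F$. After taking expectations, the right side of Lemma 7 has three portions.

* The term $\theta\sum_i\sigma_i$ contributes at most $\delta^5\Lambda$.
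* For $U_i,U_j$ in the same part of $\mathcal P_{l+1}$, use the first entry of the minimum. By (8), these terms contribute at most $\delta^5\Lambda$.
* For the other pairs, use the second entry and $\sigma_i\le b_lMu$. The leakage of $\mathcal P_{l+1}$ bounds their contribution by $(4b_lMu/\theta)\cdot2\xi_{l+1}|T|\le\delta^5\Lambda$.

Multiplying by $\delta^{-4}$ and adding the error of Step 3 gives $\varphi''(t)\le5\delta\Lambda$. □

**THEOREM 2.** *Fix $\epsilon>0$, and fix $h$ or $q$. There is a randomized polynomial-time algorithm that, given a symmetric $h$-minor-free or $q$-contact network and any budget $K$, returns a set $S$ of at most $K$ nodes such that $R(S)\ge(1-\epsilon)\mathrm{OPT}$ with probability at least $1-2^{-N}$.*

**PROOF.** Run Algorithm 1 with $b$ from Lemma 8, and let $S^*$ be optimal. By Lemma 1(b),
$$R(H\cup L)=R(H)+g(L)\ge(1-2\epsilon)\big(R(H)+g(S^*)\big)-2\epsilon\,\mathrm{OPT}\ge(1-4\epsilon)\mathrm{OPT}.$$
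Rescale $\epsilon$. □

*Remarks:* A minor-closed family either excludes a clique minor or contains all graphs, and in the second case the problem is APX-hard [16, 26]. So unless NP ⊆ BPP, Theorem 2 covers every minor-closed family on which the symmetric problem has an approximation scheme. The bound $q$ cannot simply be dropped for contact networks, because a clique with suitable negligible probabilities simulates any network.

## 5. DIRECTED NETWORKS

We now allow $p_{xy}\ne p_{yx}$. Let $R_\lambda$ and $\mathrm{OPT}_\lambda$ refer to the probabilities $\lambda p_e$. This corresponds to scaling the average diffusion speed of [28].

### 5.1 The Algorithm

Give each arc an independent uniform label in $[0,1]$, and call the arc *$\lambda$-live* if its label is at most $\lambda p_e$. Draw $\lambda$ uniformly from $[1-2\epsilon,1-\epsilon]$. Redefine $C$ as the set of nodes that reach $v$ by $\lambda$-live paths. The event $\mathcal N$ still means that $H$ does not reach $v$ at speed 1.

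Run Algorithm 1 with $g$ given by (1) for this $C$. The complexity analysis, (2) and Lemma 1 are unchanged. Moreover,
$$R_{1-2\epsilon}(S)\le R(H)+g(S)\le R(H\cup S).\tag{10}$$

### 5.2 Precision Analysis

In this section, $F$ is the set reached from $H$ at speed 1 in an independent outcome. Let $R_F(A)$ be the probability that $A\setminus F$ reaches $v$ at speed 1 in $G-F$. Lemma 1(a) says that $\mathbb E\,R_F(\{z\})\le u$ for every $z$.

Call a node set *light* if $F$ misses it with probability at least $\gamma=\delta^{1/\epsilon}$. Subsets of light sets are light.

Two sets *touch* if they share a node or, in a contact network, contain adjacent nodes. Put $q=1$ in the minor-free case. Define the subadditive function
$$\psi(A)=\Pr(C\text{ is light and touches }A).$$

**LEMMA 9.** $\Pr(C\text{ is not light},\ \mathcal N)\le\delta\Lambda$.

**PROOF.** Condition on $v$, $\lambda$ and a value of $C$ that is not light and misses $H$. The arcs entering $C$ are known only not to be $\lambda$-live. The arcs with heads outside $C$ are unconditioned.

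Let $B$ be the set of entering arcs whose tails are reached from $H$ at speed 1 in $G-C$. Since $(1-p)^\lambda\le1-\lambda p$, the conditional probability of $\mathcal N$ is at most
$$\mathbb E\prod_{e\in B}\frac{1-p_e}{1-\lambda p_e}\le\mathbb E\prod_{e\in B}(1-p_e)^\epsilon\le\Big(\mathbb E\prod_{e\in B}(1-p_e)\Big)^\epsilon.$$
The last expectation is the probability that $F$ misses $C$, so the bound is at most $\delta$. The probability in the lemma is therefore at most $\frac{\delta}{1-\delta}R(H)\le\delta\Lambda$. □

**LEMMA 10.** *Fix a speed $\lambda\le1-\epsilon$. Let $Y_z$ be the maximum of $\psi(P)$ over the light $\lambda$-live paths $P$ that start at $z$, or zero if there are none. Then $\mathbb EY_z\le u/(q\epsilon\gamma^2)$.*

**PROOF.** Fix $F$, and let $A$ be the set reached from $z$ at speed $\lambda$ in $G-F$. Given $A$, each arc $e$ leaving it in $G-F$ is independently 1-live with probability at least $\epsilon p_e$. Over any set of arcs,
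$$1-\prod(1-\epsilon p_e)\ge\epsilon\Big(1-\prod(1-p_e)\Big).$$
Apply this to the leaving arcs whose heads reach $v$ outside $A\cup F$. It gives $R_F(\{z\})\ge\epsilon\,\mathbb E[R_F(A)\mid F]$.

Let $P$ attain $Y_z$. If $P$ misses $F$, then $P\subseteq A$. For an independent copy of $C$ we then have
$$R_F(A)\ge R_F(P)\ge q\Pr(C\text{ touches }P\text{ and misses }F).$$
The last step is immediate in the minor-free case. In a contact network, take a shortest live path to $v$ from the closed neighborhood of $P$ in $G-F$. It uses no arc with head in that neighborhood. If it starts outside $P$, an arc from $P$ to its start is independently live with probability at least $q$.

Finally, average over $F$. By Harris, $F$ misses both $P$ and a light $C$ with probability at least $\gamma^2$. Hence $u\ge\epsilon q\gamma^2\,\mathbb EY_z$. □

**LEMMA 11.** *Let $c=2/(q\epsilon^2\gamma^3)$, and let $s$ be a node. On the event that $C$ is light and contains $s$, one can choose a $\lambda$-live path $P_s$ from $s$ to $v$ so that $\mathbb E[\psi(P_s);\ C\text{ light},\ s\in C]\le cu^2$.*

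**PROOF.** Let $\mathcal L$ be the event that a light $\lambda$-live path leads from $s$ to $v$. Let $\ell(\lambda)$ be its probability at a fixed speed. Such a path misses $F$ with probability at least $\gamma$, so $\ell(1)\le u/\gamma$. By Russo's formula [13], $\lambda\ell'(\lambda)$ is the expected number of $\lambda$-live arcs that are pivotal for $\mathcal L$.

Fix $\lambda$ and $v$, and let *live* mean $\lambda$-live. A *bridge* is an arc on every live path from $s$ to $v$. Give bridges capacity 2 and other live arcs capacity 1. An integral flow of value 2 yields paths $P_s$ and $P'$ from $s$ to $v$ whose only common arcs are bridges. Both lie in $C$, so both are light. Deleting the bridges cuts $P_s$ into sections, each arc-disjoint from $P'$.

Consider an arc $e$ with head $z$. Let $A_e$ be the set reached from $s$ without using $e$, and condition on the arcs with tails in $A_e$. If $e$ is a bridge, then $v\notin A_e$, and the section after $e$ avoids $A_e$. If this section has $\psi>y$, it witnesses $Y_z>y$ using unconditioned arcs, disjointly from the witness $P'$ for $\mathcal L$. By BK, the probability of all this is at most
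$$\Pr(v\notin A_e,\ \mathcal L)\,\Pr(Y_z>y)\le\Pr(e\text{ is live and pivotal for }\mathcal L)\,\Pr(Y_z>y).$$
For the first section, BK gives the bound $\Pr(\mathcal L)\Pr(Y_s>y)$.

Integrate over $y$, sum over the sections, and apply Lemma 10. At speed $\lambda$, the expectation in the lemma is at most
$$\big(\ell(\lambda)+\lambda\ell'(\lambda)\big)\,\frac{u}{q\epsilon\gamma^2}.$$
The average of $\ell+\lambda\ell'$ over our interval of speeds is at most $2\ell(1)/\epsilon\le 2u/(\gamma\epsilon)$. □

We also need a separator theorem, stated by Lee [19] and given a corrected proof by Davies et al. [8]. If an intersection graph of connected subsets of a $\mathsf K_h$-minor-free graph has $m$ edges, then it has a balanced separator with $O_h(\sqrt m)$ vertices. This includes intersection graphs of connected open regions in the plane.

**THEOREM 3.** *Fix $\epsilon>0$, and fix $h$ or $q$. There is a randomized polynomial-time algorithm that, given a directed $h$-minor-free or $q$-contact network and any budget $K$, returns a set $S$ of at most $K$ nodes such that $R(S)\ge(1-\epsilon)\mathrm{OPT}_{1-\epsilon}$ with probability at least $1-2^{-N}$.*

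**PROOF.** We verify the hypothesis of Lemma 1(b). Suppose that $\mathcal N$ holds and that $C$ is light and meets $T$. Let $W$ be the union of the paths $P_s$ over $s\in C\cap T$. It is connected in the underlying graph, and $W\cap T=C\cap T$.

Give each node set $A$ the weight $a(A)$ equal to the probability that this situation occurs with $W=A$. By Lemmas 1(a) and 11,
$$\sum_Aa(A)\,|A\cap T|\le\Lambda,\qquad\sum_Aa(A)\,\psi(A)\le cu\Lambda.$$
The sets that touch $A$ have total weight at most $\psi(A)$. We discard sets in three stages.

1. Discard the sets with $|A\cap T|>1/\delta$ or $\psi(A)>\Delta$, where $\Delta=cu/\delta$. This loses weight at most $2\delta\Lambda$.

2. Replace each remaining set by $\lfloor m\,a(A)\rfloor$ copies, with $m$ so large that this is at least $m\,a(A)/2$. The touching graph of the copies has maximum degree at most $m\Delta$. Each $n$-vertex induced subgraph thus has a balanced separator of size $O(\sqrt{nm\Delta})$. Separating recursively deletes at most a $\delta$ fraction of the copies and leaves components of size $O(m\Delta/\delta^2)$. Discard the sets that lose more than half of their copies, at a loss of at most $4\delta\Lambda$. The rest form mutually non-touching families, each of weight $O(\Delta/\delta^2)$.

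3. Mark each node of $T$ whose remaining sets have total weight below $\delta u$. Discard all sets that contain a marked node. This loses at most $\delta\Lambda$.

Each family now covers $O(\Delta/(\delta^4u))=O(c/\delta^5)$ nodes of $T$. Take these groups of nodes as parts, make the other nodes of $T$ singletons, and apply Lemma 5. The part sizes are bounded by a constant $b$. By (2) and Lemma 9, the defect is at most $7\delta\Lambda+\delta\Lambda$.

Lemma 1(b) and (10) now give
$$R(H\cup L)\ge(1-2\epsilon)\mathrm{OPT}_{1-2\epsilon}-2\epsilon\,\mathrm{OPT}.$$
If $\mathrm{OPT}\le2\,\mathrm{OPT}_{1-2\epsilon}$, this is at least $(1-6\epsilon)\mathrm{OPT}_{1-2\epsilon}$. Otherwise, plain greedy with $K$ seeds attains at least $\mathrm{OPT}/2\ge\mathrm{OPT}_{1-2\epsilon}$. Return whichever of the two sets has the larger estimate. This loses at most $2\zeta\le\epsilon\,\mathrm{OPT}_{1-2\epsilon}$. Rescale $\epsilon$. □

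*Remarks:* The reduced speed does not by itself make the problem easy. In the reduction from maximum coverage [10, 15], every path has at most one arc, so $\mathrm{OPT}_{1-\epsilon}\ge(1-\epsilon)\mathrm{OPT}$. The threshold $1-1/e$ therefore persists on general networks as $\epsilon\to0$.

If an optimal seed set reaches its nodes after at most $D_0$ hops on average, then $\mathrm{OPT}_{1-\epsilon}\ge(1-\epsilon D_0)\mathrm{OPT}$. For bounded $D_0$, Theorem 3 is thus an ordinary approximation scheme.

## 6. CONCLUSIONS AND FUTURE WORK

In symmetric minor-free and contact networks, every seed set splits into diffusion communities of constant size. The interaction that remains between them is almost concave, and this yields an approximation scheme. For directed networks in the same classes, we obtained ratio $1-\epsilon$ only against a slightly slower diffusion.

We do not know whether that reduction in speed is necessary. Our exchange sizes are also far too large for practical use, and we report no experiments. It would be valuable to find a scheme whose exponent is independent of $\epsilon$, perhaps by computing the communities and allocating the budget by dynamic programming as in [28].

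## 7. REFERENCES

[1] M. Aizenman and D. J. Barsky. Sharpness of the phase transition in percolation models. Comm. Math. Phys., 108, 1987.

[2] R. Angell and G. Schoenebeck. Don't be greedy: Leveraging community structure to find high quality seed sets for influence maximization. In WINE, 2017.

[3] E. Balkanski, N. Immorlica, and Y. Singer. The importance of communities for learning to influence. In NIPS, 2017.

[4] J. van den Berg, O. Häggström, and J. Kahn. Some conditional correlation inequalities for percolation and related processes. Random Structures Algorithms, 29, 2006.

[5] S. Bharathi, D. Kempe, and M. Salek. Competitive influence maximization in social networks. In WINE, 2007.

[6] T. M. Chan and S. Har-Peled. Approximation algorithms for maximum independent set of pseudo-disks. Discrete Comput. Geom., 48, 2012.

[7] S. Chaplick, M. De, A. Ravsky, and J. Spoerhase. Approximation schemes for geometric coverage problems. In ESA, 2018.

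[8] J. Davies, P. Rzążewski, J. Spalding-Jamieson, and B. Walczak. Revisiting separators in string graphs, region intersection graphs, and induced-minor-free graphs. arXiv:2610.23792, 2026.

[9] H. Duminil-Copin, V. Sidoravicius, and V. Tassion. Absence of infinite cluster for critical Bernoulli percolation on slabs. Comm. Pure Appl. Math., 69, 2016.

[10] U. Feige. A threshold of ln n for approximating set cover. J. ACM, 45, 1998.

[11] R. Fulek and J. Kynčl. The $\mathbb Z_2$-genus of Kuratowski minors. Discrete Comput. Geom., 68, 2022. arXiv:1803.05085.

[12] N. Gladkov. Percolation inequalities and decision trees. Preprint, 2024.

[13] G. Grimmett. Percolation. Springer, second edition, 1999.

[14] G. Joret and D. R. Wood. Complete graph minors and the graph minor structure theorem. J. Combin. Theory Ser. B, 103, 2013.

[15] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In KDD, 2003.

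[16] S. Khanna and B. Lucier. Influence maximization in undirected networks. In SODA, 2014.

[17] P. Kolman and J. Matoušek. Crossing number, pair-crossing number, and expansion. J. Combin. Theory Ser. B, 92, 2004.

[18] G. Kozma and S. Nitzan. A reduction of the $\theta(p_c)=0$ problem to a conjectured inequality. Preprint, 2024.

[19] J. R. Lee. Separators in region intersection graphs. In ITCS, 2017.

[20] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. J. ACM, 46, 1999.

[21] P. Liu and B. Tao. Algorithms and complexity of influence maximization on directed acyclic graphs. arXiv:2606.00585, 2026.

[22] W. Mader. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. Math. Ann., 174, 1967.

[23] N. H. Mustafa and S. Ray. Improved results on geometric hitting set problems. Discrete Comput. Geom., 44, 2010.

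[24] M. Požar. Exact greedy influence maximization in linear time on bounded-treewidth graphs. arXiv:2609.19960, 2026.

[25] N. Robertson and P. D. Seymour. Graph minors. XVI. Excluding a non-planar graph. J. Combin. Theory Ser. B, 89, 2003.

[26] G. Schoenebeck and B. Tao. Influence maximization on undirected graphs: Toward closing the (1−1/e) gap. ACM Trans. Econ. Comput., 8, 2020.

[27] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.

[28] Y. Wang, G. Cong, G. Song, and K. Xie. Community-based greedy algorithm for mining top-K influential nodes in mobile social networks. In KDD, 2010.
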